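# The Critical Slope of Modulo Hysteresis Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the range-preserving modulo hysteresis encoder of Beckmann and Jeschke under worst-case output noise of size $\varepsilon$. Inputs start inside the converter's range and have bounded slope and curvature. Let the folds have size $c$, hysteresis $h>0$ and a concave, piecewise smooth transition $j$ of duration $\alpha$, and fix a curvature bound in $(0,2h/\alpha^2]$. We prove that the critical slope $S^*$ for recovery with uniformly bounded error from the continuous-time output satisfies $\varepsilon S^*\to\frac{c^2}{16}\int_0^\alpha|j''|$ as $\varepsilon\to0$. Thus no sampling rate makes the encoder unlimited, although curved transitions allow on the order of $c/\varepsilon$ folds to overlap. For transitions without corners after their onset, we show that steep inputs saturate the output, and we attain the critical slope asymptotically with a causal algorithm that takes about two samples per fold. For these transitions and hysteresis below the folding threshold, we also determine the critical slope for bandlimited inputs up to an asymptotic factor of four.

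## I. Introduction

An analog-to-digital converter with range $[-\lambda,\lambda]$ clips everything outside this interval. Unlimited sampling [1] avoids the loss by reducing the input modulo $2\lambda$ before it is sampled. For this ideal encoder, one knows recovery at any rate above Nyquist [2], stability on bounded sets of bandlimited functions [3], and error rates for Hölder functions [4]. In particular, steepness is no obstacle. If $|g''|\le K$, the sample errors are at most $\varepsilon$, and the sampling period satisfies $KT^2+4\varepsilon<\lambda$, then second differences reveal the folds however large $g'$ is.

A circuit needs time to fold, and prototypes are limited by loop delay and slew rate [5], [6]. Florescu, Krahmer and Bhandari [7] modelled a fold as a linear transition of duration $\alpha$ and size $c=2\lambda-h$. Their thresholding algorithm locates folds one at a time and needs them to be several samples apart. Beckmann and Jeschke [8], [9] observed that this model can leave the range $[-\lambda,\lambda]$. They introduced an encoder $\mathscr M_\lambda^{h,j}$ with a general concave transition $j$, which folds whenever its actual output reaches $\pm\lambda$. They proved that exact samples above the Nyquist rate determine a bandlimited input if the output eventually returns to the input. Noise and non-bandlimited inputs are left as open problems in [9].

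On slopes larger than $c/\alpha$, this encoder stays in range by starting new folds before the old ones have ended. This raises three questions.

I) How many folds may overlap before noise destroys the information about the input?

II) How fast must the output be sampled?

III) Is recovery possible without bandlimitedness and without the return property, which can fail through endless folding [9]?

*Contribution.* Let $S^*$ be the critical slope for recovery with uniformly bounded error, for inputs that start in range and satisfy $|g''|\le K$. We call a piecewise smooth transition *soft* if it has no corner after its onset. Let $V=c\,j'(0+)$ be the initial speed of a fold.

i) For piecewise smooth concave $j$, $h>0$ and $0<K\le 2h/\alpha^2$, observation of the entire output gives
$$\lim_{\varepsilon\to0}\varepsilon S^*=\frac{c^2}{16}\int_0^\alpha|j''(t)|\,dt ,$$
where corners do not contribute to the integral (Theorem 5).

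ii) For soft $j$ and any $h<2\lambda$, the output on steep parts of the input is close to $\lambda\operatorname{sgn}g'$ (Theorem 1). The encoder then acts as a hard limiter.

iii) For soft $j$ and any $h<2\lambda$, a causal algorithm stably recovers all inputs of slope at most $S$ if
$$\frac{8\varepsilon}{V}<T<\frac{c}{2S}$$
holds with a fixed margin and $T$ is small in terms of $K$ and that margin (Theorem 4). No separation of folds, bandlimit or return property is assumed. The window for $T$ closes at the slope in i). Its upper end is sharp if $h>0$ and $\varepsilon$ is at least a constant times $T^2$.

iv) For soft $j$ and $0<h<\lambda$, restricting to bandlimited inputs raises the critical slope asymptotically by a factor of at most four, whatever the bandwidth (Theorems 3 and 5).

Our main tool is a linear filter that turns the output into an ideal modulo encoding of a smooth function. The combination of equalization and modulo arithmetic is reminiscent of Tomlinson precoding [10]. Our algorithm unwraps by prediction, as in [2], and adds a majority vote and interval tracking. The lower bounds use the two-point method of optimal recovery.

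*Paper overview.* Section II analyses the encoder. Section III constructs inputs that no decoder can distinguish, and Section IV presents the reconstruction. Section V determines the critical slope and compares folding functions. Section VI concludes.

## II. The Encoder with Overlapping Folds

### A. Setting

**Definition 1.** A *folding function* with transient $\alpha>0$ is a continuous function $j$ that vanishes on $(-\infty,0]$, equals $1$ on $[\alpha,\infty)$, and is concave on $[0,\infty)$ with $j'(0+)<\infty$. It is *piecewise smooth* if it is $C^3$ on each of finitely many closed intervals covering $[0,\alpha]$. It is *soft* if, in addition, $j'$ is continuous on $(0,\infty)$.

These are the folding functions satisfying condition $(\mathrm C_2)$ of [9]. The quadratic transition $1-(1-t/\alpha)^2$ used there is soft. The linear transition has a corner at $\alpha$.

**Definition 2** ([9, Def. 3]). Let $\lambda>0$, $h<2\lambda$ and $c=2\lambda-h$. For a Lipschitz function $g$ with $|g|<\lambda$ on $(-\infty,0]$, set $\zeta_0=g$, $\kappa_0=0$ and
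$$\kappa_n=\inf\{t>\kappa_{n-1}:|\zeta_{n-1}(t)|\ge\lambda\},\qquad \zeta_n=\zeta_{n-1}-c\,s_n\,j(\cdot-\kappa_n),$$
where $s_n=\operatorname{sgn}\zeta_{n-1}(\kappa_n)$, and $\zeta_n=\zeta_{n-1}$ if $\kappa_n=\infty$. The output is $y=\mathscr M_\lambda^{h,j}g=\lim_n\zeta_n$.

Several folds may share one folding time. We consider the inputs
$$\mathcal G(S,K)=\{g\in C^{1,1}(\mathbb R): |g|<\lambda\text{ on }(-\infty,0],\ \|g'\|_\infty\le S,\ \|g''\|_\infty\le K\}.$$
A decoder sees a Borel function $\tilde y$ with $|\tilde y-y|\le\varepsilon$ on $T\mathbb Z$. We write $T=0$ if it sees $\tilde y$ on all of $\mathbb R$.

**Definition 3.** Let $\mathcal E_T(\mathcal G,\varepsilon)$ be the infimum over all decoders $\tilde y\mapsto\hat g$ of the worst-case error $\|\hat g-g\|_\infty$ on a class $\mathcal G$. For fixed $K$, the *critical slope* is
$$S^*(\varepsilon,T)=\sup\{S\ge0:\mathcal E_T(\mathcal G(S,K),\varepsilon)<\infty\}.$$
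Using $\mathcal G(S,K)\cap\mathsf{PW}_\Omega$ instead defines $S^*_\Omega(\varepsilon,T)$. Here $\mathsf{PW}_\Omega$ consists of the $L^2$ functions with spectrum in $[-\Omega,\Omega]$.

If $g_1,g_2\in\mathcal G$ have outputs within $2\varepsilon$ of each other at all observed times, the observation $(y_1+y_2)/2$ fits both. Hence
$$\mathcal E_T(\mathcal G,\varepsilon)\ge\tfrac12\|g_1-g_2\|_\infty. \tag{1}$$

**Until Section V we choose units such that $\alpha=c=1$.** Then $2\lambda=1+h$. We put $a=j'(0+)$. Constants $C$ depend only on $j$, $\lambda$ and, where present, a margin $\gamma$. We use three facts from [9].

- **(F1)** Bounded intervals contain finitely many folds, $|y|\le\lambda$, and $y(\kappa_n)=s_n\lambda$ [9, Prop. 2 with its proof, Thm. 3].
- **(F2)** If $\|g''\|_\infty\le2h$, folds of opposite sign are at least $1$ apart [9, Thm. 3].
- **(F3)** If moreover $0<h<\lambda$ and $|g|<\lambda-h$ on $[t_1,\infty)$ for some $t_1>0$, then $y=g$ on $[t_1+2,\infty)$ [9, Prop. 3].

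With the integer-valued fold counter $N(t)=\sum_{\kappa_n\le t}s_n$, where $n\ge1$, we have
$$g=y+j'*N. \tag{2}$$

### B. Equalization

Let $j$ be piecewise smooth. The distributional derivative of $j'$ is $a\delta_0-q-\nu$. Here $q=|j''|$ is a function of bounded variation supported in $[0,1]$, and $\nu$ is a finite sum of positive point masses at the corners in $(0,1]$. Put
$$b=\int_0^1q(t)\,dt .$$
Then $\nu$ has mass $a-b$, and $j$ is soft exactly if $b=a$. If $b>0$, then $P=\frac ba\sum_{n\ge0}(\nu/a)^{*n}$ is a probability measure with $P*(a\delta_0-\nu)=b\delta_0$.

**Proposition 1.** *Let $j$ be piecewise smooth with $b>0$. There is a finite measure $\Xi$ on $[0,\infty)$, depending only on $j$, with the following property. For every $g\in\mathcal G(S,K)$ there is a Lipschitz function $\phi$ with $g=j'*\phi$, $\|\phi'-g'\|_\infty\le CK$ and*
$$\tfrac1b(P*y)'+\Xi*y=\phi-N\quad\text{a.e.} \tag{3}$$

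*Proof.* Let $M=j'+a\delta_0-q-\nu$. Its Laplace transform is $\widehat M(z)=(1+z)\widehat{j'}(z)$, and $\widehat{j'}(0)=1$. For $z\ne0$ with $\operatorname{Re}z\ge0$ we have $|\hat q(z)|<b$, so
$$z\widehat{j'}(z)=a-\hat q(z)-\hat\nu(z)\ne0 .$$
Thus $\widehat M$ has no zeros in the closed right half-plane, and neither has $\widehat P=b/(a-\hat\nu)$.

Write $P*M=b(\delta_0+f)$, where $f=P*(j'-q)/b$ is integrable and of bounded variation. We apply the Paley–Wiener theorem [11, Ch. 2, Thm. 4.1]: if $f\in L^1(0,\infty)$ and $1+\hat f\neq0$ for $\operatorname{Re}z\ge0$, then some $\ell\in L^1(0,\infty)$ satisfies $\ell=-f-f*\ell$. This identity shows that $\ell$ has bounded variation too, so its distributional derivative $\ell'$ is a finite measure. The measure $H=(P+P*\ell)/b$ satisfies $H*M=\delta_0$.

Put $\phi=H*(g+g')$. All functions convolved here are bounded on left half-lines, so the convolutions converge. Since $j'*(g+g')=M*g$, we get $j'*\phi=g$. By (2), $r=g-y$ satisfies $r+r'=M*N$. Hence $N=\phi-H*(y+y')$, which is (3) with $\Xi=H+P*\ell'/b$. Finally,
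$$\phi'-g'=H*(g''+g'-M*g'),$$
and $|g'-M*g'|\le CK$ because $M$ has mass $1$ and compact support. ∎

The left side of (3) is a linear function of the output. It equals $\phi$ modulo $1$, however many folds overlap.

### C. Saturation

**Theorem 1.** *Let $j$ be soft. There is $C_0\ge1$ such that, with $\Lambda=C_0(1+K)$, every $g\in\mathcal G(S,K)$ has the following properties.*

*(i) $\|y'\|_\infty\le\sqrt\Lambda$, and $y'/a=\psi-N$ a.e. for a Lipschitz function $\psi$ with $\|\psi'-g'\|_\infty\le\Lambda$.*

*(ii) If $|g'(t)|\ge2\Lambda$, then*
$$|y(t)-\lambda\operatorname{sgn}g'(t)|\le\frac{a}{2(|g'(t)|-\Lambda)} .$$

*(iii) An interval of length $\tau$ contains at most $(S+\Lambda)\tau+2$ distinct folding times.*

*Proof.* Here $P=\delta_0$ and $b=a$. So (3) gives $y'=a(\psi-N)$ with $\psi=\phi-\Xi*y$, and $y''=a\psi'$ between folding times.

Consider a folding time $\kappa$ with $y(\kappa)=\lambda$. Each fold at $\kappa$ lowers the right derivative by $a$. By Definition 2, this derivative is nonnegative before the last of these folds and nonpositive after it. Thus
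$$-a\le y'(\kappa+)\le0, \tag{4}$$
and the symmetric statement holds at $-\lambda$.

Fix $t_1$ and let $Y<\infty$ be the essential supremum of $|y'|$ on $(-\infty,t_1]$. Put $E=C_1(1+K+Y)$. By Proposition 1 we can choose $C_1$ such that $E>16\lambda/a+a/(4\lambda)$ and
$$|\psi'(s)-g'(t)|\le E\quad\text{for } t\le t_1\text{ and a.e. }s\in I:=[t-1,t].$$
Fix $t\le t_1$. By symmetry assume $\sigma=g'(t)\ge0$.

*Case 1: $\sigma\ge2E$.* If $I$ contained no positive fold, then $y''\ge aE$ on $I$ in the sense of distributions. This would give $y(t)-2y(t-\frac12)+y(t-1)\ge aE/4>4\lambda$, contradicting (F1). Let $\kappa$ be the time of the last positive fold in $I$. For $0\le x\le t-\kappa$, (4) yields
$$y(\kappa+x)\ge\lambda-ax+\tfrac a2(\sigma-E)x^2\ge\lambda-\frac a{2(\sigma-E)}>-\lambda. \tag{5}$$
So $(\kappa,t]$ contains no fold. Since $y\le\lambda$, we also get $t-\kappa\le2/(\sigma-E)$. If $t$ is not a folding time, it follows that
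$$-a\le y'(t)\le 2a\frac{\sigma+E}{\sigma-E}\le6a .$$

*Case 2: $\sigma<2E$.* Now $|y''|\le3aE$ on $I$ between folds. Suppose $t$ is not a folding time. There is $s\in I$ with no fold in $(s,t]$ and $|y'(s+)|\le\max\{a,2\lambda\}$. Indeed, take the last folding time in $I$, or use the mean value theorem if there is none. If $y'$ has zeros in $(s,t]$, move $s$ to the last one. Then $y$ is monotone on $[s,t]$, and integrating $2y'y''$ gives
$$y'(t)^2\le\max\{a,2\lambda\}^2+12a\lambda E .$$

Together the cases give $Y^2\le C(1+K+Y)$. Hence $Y^2$ and $E$ are at most $C(1+K)$, independently of $t_1$. For large $C_0$ this proves (i), and (5) proves (ii). We also require $C_0\ge\lambda^{-2}$.

For (iii), let $\tau_0<\tau_1<\tau_2$ be consecutive distinct folding times. Suppose first that they lie on the same threshold. On each of the two gaps, $y'$ has mean zero and Lipschitz constant $a(S+\Lambda)$. Since $y'$ jumps by at least $a$ at $\tau_1$,
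$$a\le|y'(\tau_1-)|+|y'(\tau_1+)|\le\tfrac a2(S+\Lambda)(\tau_2-\tau_0).$$
Otherwise $y$ travels a distance $2\lambda$, so $\tau_2-\tau_0\ge2\lambda/\sqrt\Lambda\ge2/\Lambda$. In both cases $\tau_2-\tau_0\ge2/(S+\Lambda)$, which implies (iii). ∎

By (ii), a uniform quantizer on $[-\lambda,\lambda]$ with step $2\varepsilon$ returns an extreme code whenever $|g'|>a/(4\varepsilon)+2\Lambda$. The converter saturates although its input never leaves the range.

## III. Indistinguishable Inputs

### A. Inputs of bounded curvature

Suppose that an input of slope $1/\Delta$ is folded once at each point of $\Delta\mathbb Z$. Then $\lambda-y$ is the $\Delta$-periodic *ripple* given by
$$U_\Delta(x)=\sum_{i\ge0}\bigl(j(x+i\Delta)-j(i\Delta)\bigr)-\frac x\Delta,\qquad 0\le x\le\Delta .$$
It is concave on $[0,\Delta]$, vanishes at both ends and takes values in $[0,1]$. Its depth $R(\Delta)=\max U_\Delta$ is continuous in $\Delta$. For $\Delta\ge1$ we have $R(\Delta)\ge1-1/\Delta$, with equality for the linear transition.

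If $j$ is piecewise smooth, then $-U_\Delta''$ on $(0,\Delta)$ is the periodization of $q+\nu$. In particular, $R>0$ everywhere if $b>0$. The periodization of $q$ differs from $b/\Delta$ by at most the total variation of $q$. A unit mass at $x_0\in(0,\Delta)$ contributes at most $\min\{x_0,\Delta-x_0\}$ to $U_\Delta$. Therefore, on $[0,\Delta]$,
$$\Bigl|U_\Delta(x)-\frac b{2\Delta}x(\Delta-x)\Bigr|\le C\Delta^2+\Delta\int\operatorname{dist}(s/\Delta,\mathbb Z)\,d\nu(s). \tag{6}$$

We do not assume that the encoder settles into evenly spaced folds. The next lemma steers it there and then lets two fold patterns slide past each other.

**Lemma 1.** *Let $j$ be a folding function, $h,K>0$ and $\Delta>1/S$, and suppose $R>0$ on $[\Delta,\infty)$. For all $m\in\mathbb N$ and $\eta>0$ there are bounded inputs $g_\pm\in\mathcal G(S,K)$ and a function $\theta$ such that $g_+(t)-g_-(t)=2m$ for large $t$ and*
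$$|y_+(t)-y_-(t)|\le|U_\Delta(t+\theta(t))-U_\Delta(t-\theta(t))|+\eta\quad\text{for all }t .$$

*Proof.* Choose $\Delta_-\in(1/S,\Delta)$ with $R>0$ on $[\Delta_-,\infty)$. Choose $\Delta_+>\max\{1,\Delta\}$ with $4\lambda K\Delta_+^2>1$. Let $R_0>0$ be the minimum of $R$ on $[\Delta_-,\Delta_+]$. Implied constants below depend only on $j$ and $\Delta_\pm$.

*Step 1: Prescribing the folds.* Let $0<\kappa_1<\kappa_2<\dots$ have gaps $\Delta_n=\kappa_{n+1}-\kappa_n\in[\Delta_-,\Delta_+]$ with $\Delta_1=\Delta_+$ and $|\Delta_{n+1}-\Delta_n|\le\delta$. For small $\delta$ we construct $g\in\mathcal G(S,K)$ with exactly these folds and
$$\lambda-y(\kappa_n+x)=U_{\Delta_n}(x)+O(\delta),\qquad0\le x\le\Delta_n. \tag{7}$$

Let $r=\sum_{n\ge1}j(\cdot-\kappa_n)$. Extend the sequence to the left with gaps $\Delta_+$. The added folds would not affect increments of $r$ after $\kappa_1$. We have $|\kappa_n-\kappa_{n-i}-i\Delta_n|\le i^2\delta$, and only indices $i<1/\Delta_-$ contribute to increments on the $n$-th gap. Since $j$ is Lipschitz,
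$$r(\kappa_n+x)-r(\kappa_n)=U_{\Delta_n}(x)+x/\Delta_n+O(\delta).$$
The piecewise linear interpolant $\bar r$ of $r$ at the points $\kappa_n$, $n\ge1$, thus has slopes $\sigma_n=1/\Delta_n+O(\delta)$, with $\sigma_1=1/\Delta_+$. Define
$$g(\kappa_n+x)=\lambda+\bar r(\kappa_n+x)+(\sigma_{n+1}-\sigma_n)\frac{x^2(x-\Delta_n)}{\Delta_n^2}.$$
This function is $C^1$, with $g'=1/\Delta_n+O(\delta)$ and $g''=O(\delta)$. For $t<\kappa_1$ continue it by $g'(t)=\max\{0,\sigma_1-K(\kappa_1-t)\}$. The choice of $\Delta_+$ gives $|g|<\lambda$ there. Hence $g\in\mathcal G(S,K)$ for small $\delta$.

On each gap, $r-\bar r=U_{\Delta_n}+O(\delta)$ is concave, vanishes at the ends, and has maximum at least $R_0/2$. It is therefore at least $\frac{R_0}{2\Delta_+}\min\{x,\Delta_n-x\}$. The cubic term in $g$ is $O(\delta)\min\{x,\Delta_n-x\}$. So $\lambda-g+r$ vanishes at every $\kappa_n$, and inside the gaps
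$$0<\lambda-g+r\le1+O(\delta)<2\lambda .$$
By induction in Definition 2, the encoder makes one positive fold at each $\kappa_n$ and no others. Thus $y=g-r$, and (7) holds.

*Step 2: Sliding.* Let the gaps decrease from $\Delta_+$ to $\Delta$ in steps of at most $\delta$ and then stay constant. Translate the sequence to the right so that its constant part lies in $\Delta\mathbb Z$, and fix $t_0\in\Delta\mathbb Z$ far inside that part. For a large integer $L$, let $\theta$ vanish before $t_0$, increase linearly to $m\Delta$ at $t_1=t_0+L\Delta$, and stay constant afterwards.

From $t_0$ on, place the folds of $g_\pm$ where $t\pm\theta(t)\in\Delta\mathbb Z$. The gaps are $\Delta L/(L\pm m)$ on $[t_0,t_1]$ and $\Delta$ afterwards, so Step 1 applies for large $L$. On $[t_0-2\Delta,\,t_1+1+2\Delta]$, (7) gives
$$\lambda-y_\pm(t)=U_\Delta(t\pm\theta(t))+O(\delta)+o(1)$$
uniformly as $L\to\infty$. Outside this interval $y_+=y_-$, because the construction in Step 1 is local. To the right of it $g_+-g_-=2m$, since $g_+$ has made $2m$ more folds. Choosing $\delta$ small and then $L$ large gives the stated estimate.

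Finally, from some later time on, let the common slope of $g_\pm$ decrease to zero at rate $K$. Both inputs become bounded. The current functions $\zeta_n$ of the two encoders agree from that time on, so the outputs remain equal. ∎

**Theorem 2.** *Let $j$ be a folding function and $h,K,\varepsilon>0$.*

*(i) If $R(\Delta)<2\varepsilon$, then $S^*(\varepsilon,T)\le1/\Delta$ for every $T\ge0$.*

*(ii) If $j$ is soft, there is $C_2$ such that $S^*(\varepsilon,T)\le1/(2T)$ whenever $T>0$ and $\varepsilon\ge C_2T^2$.*

*Proof.* (i) Let $S>1/\Delta$. If $R$ has zeros in $[\Delta,\infty)$, it has a largest one, and we replace $\Delta$ by a number slightly above it. Now Lemma 1 applies with $\eta=2\varepsilon-R(\Delta)$ and gives $|y_+-y_-|\le2\varepsilon$ everywhere. By (1), the error is at least $m$ for every $m$.

(ii) Let $S>1/(2T)$ and $\Delta=2T$. The $\Delta$-periodic extension of $x(\Delta-x)$ is symmetric about every point of $T\mathbb Z$. By (6) and Lemma 1, $|y_+-y_-|\le CT^2+\eta$ on $T\mathbb Z$. Apply (1) again. ∎

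### B. Bandlimited inputs

The inputs above are not bandlimited. For bandlimited inputs we use Theorem 1, which holds for every pattern of folds.

**Theorem 3.** *Let $j$ be soft, $S,K,\Omega,\varepsilon>0$, and $\mathcal G=\mathcal G(S,K)\cap\mathsf{PW}_\Omega$.*

*(i) $\mathcal E_0(\mathcal G,\varepsilon)\ge\varepsilon S/C$.*

*(ii) If $0<h<\lambda$ and $S>a/(4\varepsilon)+4C_0+2$, then $\mathcal E_0(\mathcal G,\varepsilon)=\infty$.*

*Proof.* We may decrease $K$. So assume $K\le1$, which gives $\Lambda\le2C_0$, and in (ii) also $K\le2h$. Fix $\mu\in(0,\lambda)$, with $\mu<\min\{\varepsilon,\lambda-h\}$ in (ii).

Let $\chi\ge0$ be a Schwartz function with integral $1$ and spectrum in $[-\Omega,\Omega]$, dilated so that $S\|\chi'\|_1\le K$. Let $F(t)=\max\{0,L-|t-t_0-L|\}$ and $G=\chi*F$. There is $D$, independent of $L$, such that at distance at least $D$ from the three corners of $F$ we have

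- $|G'|\ge\max\{1/2,\,1-1/S\}$ inside the support of $F$;
- $S|G|<\mu$ outside the support of $F$.

With $t_0=D$, the inputs $\sigma G$ with $0<\sigma\le S$ lie in $\mathcal G$.

(i) Delay $SG$ by $\tau=2\varepsilon/\sqrt{2C_0}$. This delays the output, which changes by at most $2\varepsilon$ by Theorem 1(i). For large $L$ the input changes by at least $S\tau/2$ somewhere. Apply (1).

(ii) Let $\sigma\in[S-1,S]$. At distance at least $D+2$ from the corners, any two of these outputs differ by at most $2\varepsilon$. Before the support of $F$ there are no folds, and after it (F3) gives $y=\sigma G$. On the two flanks $|\sigma G'|\ge S-2$, so by Theorem 1(ii) all outputs lie within $2\varepsilon$ of the same threshold.

Three windows of length $2D+4$ remain. On them the outputs are bounded by $\lambda$ and have Lipschitz constant $\sqrt{2C_0}$. By the Arzelà–Ascoli theorem there is $n$, independent of $L$, such that among any $n+1$ outputs two differ by at most $2\varepsilon$ on all three windows. Take $\sigma=S-i/n$ for $i=0,\dots,n$. Then (1) gives $\mathcal E_0(\mathcal G,\varepsilon)\ge\|G\|_\infty/(2n)$, which tends to infinity with $L$. ∎

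## IV. Reconstruction using Phase Tracking

Averaging (3) over a cell $[kT,(k+1)T]$ gives the mean of $\phi$ modulo $1$, provided the interior of the cell contains no fold. We call such a cell *clean*. The other cells are outliers at unknown positions. The following algorithm tolerates almost one half outliers together with noise of almost $1/4$.

**Algorithm 1 (Phase tracking).**

*Input:* a sequence $(z_k)$, integers $2\le J\le Q$, and tolerances $d,\beta>0$.

1. Set $\hat p_k=z_k$ for $k<0$, and $I_{-1}=z_{-1}+[-\beta,\beta]$.
2. For $k=0,1,\dots$:
   - Set $\omega=(\hat p_{k-1}-\hat p_{k-1-Q})/Q$.
   - Let $\Theta$ be the set of all $\theta\in\mathbb R$ such that $\operatorname{dist}(z_{k-i}+i\omega-\theta,\mathbb Z)\le\beta$ for more than $J/2$ of the indices $i=0,\dots,J-1$.
   - Let $I_k$ be the convex hull of $\Theta\cap(I_{k-1}+\omega+[-d,d])$, and let $\hat p_k$ be its midpoint.

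*Output:* $(\hat p_k)$.

The set $\Theta$ is $1$-periodic and is found by sorting the endpoints of $J$ arcs.

**Lemma 2.** *Let $z_k=p_k-n_k+e_k$ with $|e_k|\le\bar e$, and assume that*

*(a) $n_k=0$ for $k<0$;*

*(b) among any $J$ consecutive indices, more than $J/2$ have $n_k\in\mathbb Z$;*

*(c) the increments $p_k-p_{k-1}$ and $p_l-p_{l-1}$ differ by at most $\xi$ if $|k-l|\le Q$.*

*Put $d=J(\xi+1/Q)$ and $\beta=\bar e+d$. If $4\bar e+6d<1$, then $|\hat p_k-p_k|\le\beta<1/4$ for all $k$.*

*Proof.* The claim is clear for $k<0$. For $k\ge-1$ we show by induction that
$$p_k\in I_k\subset p_k+[-2\beta,2\beta].$$
This places the midpoint of $I_k$ within $\beta$ of $p_k$. It holds for $k=-1$.

At step $k$, the number $\omega$ is within $2\beta/Q\le1/Q$ of the mean of the preceding $Q$ increments. By (c),
$$|p_k-p_{k-i}-i\omega|\le d,\qquad0\le i<J .$$
So every index $i$ with $n_{k-i}\in\mathbb Z$ supports $\theta=p_k$, and $p_k\in\Theta$ by (b). Any two majorities share an index. Hence every $\theta\in\Theta$ satisfies $\operatorname{dist}(\theta-p_k,\mathbb Z)\le2\beta$.

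The interval $I_{k-1}+\omega+[-d,d]$ contains $p_k$, and its points are within $2\beta+2d<1-2\beta$ of $p_k$. Those that lie in $\Theta$ are therefore within $2\beta$ of $p_k$. ∎

### A. Soft folding functions

Given $\gamma\in(0,1)$, we run Algorithm 1 on
$$z_k=\frac{\tilde y((k+1)T)-\tilde y(kT)}{aT}$$
with $J=\lfloor8/\gamma\rfloor+1$ and $Q=\lceil1/T\rceil$. The tolerances are those of Lemma 2 for $\bar e=2\varepsilon/(aT)$ and $\xi=(2\Lambda+4K)T$.

If $\hat p_k-z_k$ is within $2\beta$ of an integer, let $\hat n_k$ be that integer. Otherwise let $\hat n_k=\hat p_k-z_k$. Finally, set
$$\hat g(kT)=\tilde y(kT)+\sum_{i=1}^{Q}\bigl(j(iT)-j((i-1)T)\bigr)\hat n_{k-i} \tag{8}$$
and interpolate linearly. The value $\hat g(kT)$ uses only samples up to time $kT$.

**Theorem 4.** *Let $j$ be soft and $\gamma\in(0,1)$. There is $\delta>0$, depending only on $j,\lambda,\gamma$, such that if*
$$8\varepsilon\le(1-\gamma)aT,\qquad2ST\le1-\gamma,\qquad(1+K)T\le\delta,$$
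*then every $g\in\mathcal G(S,K)$ is recovered with*
$$\|\hat g-g\|_\infty\le C(1+K+S)\bigl(\varepsilon+(1+K)T^2\bigr).$$

*Proof.* Let $p_k$ and $n_k$ be the means of $\psi$ and $N$ over the $k$-th cell. By Theorem 1(i), $z_k=p_k-n_k+e_k$ with $|e_k|\le\bar e\le(1-\gamma)/4$. Condition (a) holds.

For small $\delta$ we have $T\le1$, $J\le Q$ and $2(S+\Lambda)T\le1-\gamma/2$. By Theorem 1(iii), the number of cells that are not clean among $J$ consecutive ones is at most
$$(S+\Lambda)JT+2\le J/2-\gamma J/4+2<J/2 .$$
This gives (b).

The increment $p_k-p_{k-1}$ is $T$ times a weighted mean of $\psi'$ over $[(k-1)T,(k+1)T]$. Since $|\psi'-g'|\le\Lambda$ and $(Q+2)T\le4$, condition (c) holds. Finally, $d\le C(1+K)T<\gamma/6$ for small $\delta$.

Lemma 2 now yields $|\hat p_k-z_k-n_k|\le2\beta<1/2$. Hence $\hat n_k=n_k$ on clean cells, and $|\hat n_k-n_k|\le4\beta$ on all others.

Compare (8) with (2) cell by cell. Clean cells cause no error. On any other cell, $j'$ is at most $a$ and oscillates by at most $CT$. The function $N=\psi-y'/a$ oscillates there by at most $(S+\Lambda)T+2\sqrt\Lambda/a\le C(1+K)$. The error from this cell is thus at most
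$$4\beta aT+C(1+K)T^2\le C\bigl(\varepsilon+(1+K)T^2\bigr).$$
By Theorem 1(iii), at most $2(S+\Lambda)+2$ such cells occur in (8). The sample $\tilde y(kT)$ adds an error of at most $\varepsilon$, and interpolation adds at most $KT^2/8$. ∎

If $S\ge1+K$ and $(1+K)T^2\le\varepsilon$, the bound is $C\varepsilon S$. By Theorem 3(i), this is optimal up to a constant, even among decoders that see the entire output and know that the input is bandlimited.

The theorem also gives a dynamic range. Let $g$ have bandwidth $\Omega$ and amplitude at most $A$, with $|g|<\lambda$ on $(-\infty,0]$. Bernstein's inequality gives $g\in\mathcal G(\Omega A,\Omega^2A)$. Take $T=8\varepsilon/((1-\gamma)a)$. If $\varepsilon$ and $\Omega$ are small in terms of $j,\lambda,\gamma$, then Theorem 4 applies whenever
$$A\le\frac{(1-\gamma)^2a}{16\,\varepsilon\,\Omega},$$
and the error is at most $C\varepsilon(1+\Omega A)$.

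### B. Folding functions with corners

A corner of $j$ produces a delayed echo of each fold. The filter $P$ removes the echoes, and (F2) replaces Theorem 1 in counting the folds.

**Proposition 2.** *Let $j$ be piecewise smooth with $b>0$, let $0<K\le2h$ and $\gamma\in(0,1)$. For all sufficiently small $\varepsilon>0$ and $S=(1-\gamma)^2b/(16\varepsilon)$, we have $\mathcal E_0(\mathcal G(S,K),\varepsilon)\le1$.*

*Proof.* Use cells of length $T=8\varepsilon/((1-\gamma)b)$, so that $2ST=1-\gamma$. From the continuous-time observation compute
$$z_k=\frac{(P*\tilde y)((k+1)T)-(P*\tilde y)(kT)}{bT}+\frac1T\int_{kT}^{(k+1)T}(\Xi*\tilde y)(t)\,dt .$$
Let $p_k$ and $n_k$ be the cell means of $\phi$ and $N$. By (3), and since $P$ is a probability measure, $z_k=p_k-n_k+e_k$ with
$$|e_k|\le\bar e=(1-\gamma)/4+C\varepsilon .$$
Take $J=\lceil S^{3/4}\rceil$ and $Q=\lceil1/T\rceil$. Condition (a) holds, and Proposition 1 gives (c) with $\xi=CT$. Hence $d=O(S^{-1/4})$. For small $\varepsilon$ we have $2\le J\le Q$ and $4\bar e+6d<1$.

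For (b), consider $J$ consecutive cells and the two adjacent intervals of length $\tau=S^{-1/2}$. For small $\varepsilon$ their total length is less than $1$, so $N$ is monotone there by (F2). The number of folds inside the $J$ cells is therefore at most the absolute difference of the means of $N$ over the two adjacent intervals. By (3) and $|y|\le\lambda$, this is at most
$$(S+CK)(JT+\tau)+\frac{4\lambda}{b\tau}+C\le\frac{1-\gamma}2J+C\sqrt S<\frac J2 .$$

By Lemma 2, the step function $\hat\phi$ with values $\hat p_k$ is within $1/4+(S+CK)T\le1$ of $\phi$. Since $j'$ is a probability density and $g=j'*\phi$, the estimate $\hat g=j'*\hat\phi$ is within $1$ of $g$. ∎

## V. Comparison of the Folding Functions

We return to the original units, with $c=2\lambda-h$ and $V=c\,j'(0+)$.

**Theorem 5.** *Fix $h>0$ and $K>0$.*

*(i) If $j$ is soft, or if $j$ is piecewise smooth and $K\le2h/\alpha^2$, then*
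$$\lim_{\varepsilon\to0}\varepsilon\,S^*(\varepsilon,0)=\frac{c^2}{16}\int_0^\alpha|j''(t)|\,dt,$$
*where $j''$ is the classical derivative, defined at all but finitely many points.*

*(ii) Let $j$ be soft and $\gamma\in(0,1)$. If $T\to0$ and $C_2c\,(T/\alpha)^2\le\varepsilon\le(1-\gamma)VT/8$, then $T\,S^*(\varepsilon,T)\to c/2$.*

*(iii) If $j$ is soft and $h<\lambda$, then for every $\Omega>0$,*
$$\frac{cV}{16}\le\liminf_{\varepsilon\to0}\varepsilon S^*_\Omega(\varepsilon,0)\le\limsup_{\varepsilon\to0}\varepsilon S^*_\Omega(\varepsilon,0)\le\frac{cV}4 .$$

*Proof.* Normalize again to $\alpha=c=1$.

(i) The bound $\liminf\varepsilon S^*\ge b/16$ is trivial for $b=0$. Otherwise it follows from Proposition 2, or for soft $j$ from Theorem 4 with $T=8\varepsilon/((1-\gamma)a)$, by letting $\gamma\to0$.

For the upper bound fix $\eta>0$. Let $B$ be the set of all $\rho\in\mathbb R$ with $\operatorname{dist}(\rho s,\mathbb Z)\le\eta$ for every atom $s$ of $\nu$. By compactness of the torus there are finitely many $\rho_i$ such that every real number lies in some $\rho_i+B$. So $B$ has bounded gaps, and we can choose $\rho\in B$ with
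$$0\le\rho-\frac{b/8+2a\eta}{2\varepsilon}\le L_\eta,$$
where $L_\eta$ is independent of $\varepsilon$. For small $\varepsilon$, (6) gives
$$R(1/\rho)\le\frac{b/8+a\eta+C/\rho}{\rho}<2\varepsilon .$$
Theorem 2(i) yields $S^*\le\rho$. Let $\varepsilon\to0$ and then $\eta\to0$.

(ii) Combine Theorem 2(ii) with Theorem 4, applied with arbitrarily small margins.

(iii) The lower bound follows from (i), since $S_\Omega^*\ge S^*$ and $b=a$. The upper bound follows from Theorem 3(ii). ∎

Table I lists three examples. Its first row follows from Theorem 2(i) and holds for every $0<\varepsilon<c/2$.

**Table I.** Critical slopes for $h>0$ and $0<K\le2h/\alpha^2$. Asymptotics refer to $\varepsilon\to0$.

| Transition | $j(t)$ on $[0,\alpha]$ | $S^*(\varepsilon,0)$ |
|---|---|---|
| linear | $t/\alpha$ | $\le(c-2\varepsilon)/\alpha$ |
| quadratic | $1-(1-t/\alpha)^2$ | $\sim c^2/(8\alpha\varepsilon)$ |
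| truncated exponential | $(1-e^{-t/\tau})/(1-e^{-\alpha/\tau})$ | $\sim c^2/(16\tau\varepsilon)$ |

The linear transition never passes the slope $c/\alpha$ at which folds begin to overlap, however small the noise. The quadratic transition of the same duration reaches slopes at which about $c/(8\varepsilon)$ folds overlap. For soft transitions the critical slope is asymptotically $cV/(16\varepsilon)$, so it is set by the initial speed of a fold and does not otherwise depend on its shape or duration.

## VI. Conclusion

Overlapping folds keep the encoder in range, but their trace in the output can shrink as the input becomes steeper. Under the assumptions of Theorem 5, recovery with bounded error remains possible, to leading order, until the ripple of evenly spaced folds fits inside the noise band. For soft transitions, about two samples per fold suffice to reach this limit.

The sharp constants are asymptotic and concern worst-case noise. The following questions remain open.

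- What is the exact constant for bandlimited inputs in Theorem 5(iii)?
- How much can averaging gain when the noise is random?
- How does the limit change if the hardware also bounds the total speed of overlapping folds, which the present model adds linearly?

## References

[1] A. Bhandari, F. Krahmer, and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Signal Process.*, vol. 69, pp. 3827–3839, 2020.

[2] E. Romanov and O. Ordentlich, "Above the Nyquist rate, modulo folding does not hurt," *IEEE Signal Process. Lett.*, vol. 26, no. 8, pp. 1167–1171, 2019.

[3] J. L. Romero and I. Shafkulovska, "Stability in unlimited sampling," 2026, arXiv:2603.24425.

[4] M. Fanuel and H. Tyagi, "Recovering Hölder smooth functions from noisy modulo samples," 2021, arXiv:2112.01610.

[5] S. Mulleti, E. Reznitskiy, S. Savariego, M. Namer, N. Glazer, and Y. C. Eldar, "A hardware prototype of wideband high-dynamic range analog-to-digital converter," *IET Circuits Devices Syst.*, vol. 17, no. 4, pp. 181–192, 2023.

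[6] Z. Li, W. Yan, L. Gan, G. Li, and H. Liu, "FPGA-enabled modulo ADC with ×100 dynamic-range expansion: Hardware design and performance evaluation," 2025, arXiv:2511.22752.

[7] D. Florescu, F. Krahmer, and A. Bhandari, "The surprising benefits of hysteresis in unlimited sampling: Theory, algorithms and experiments," *IEEE Trans. Signal Process.*, vol. 70, pp. 616–630, 2022.

[8] M. Beckmann and J. Jeschke, "Orthogonal matching pursuit based reconstruction for modulo hysteresis operators," in *Proc. SampTA*, 2025, pp. 1–5.

[9] M. Beckmann and J. Jeschke, "Generalized modulo hysteresis encoding," 2026, arXiv:2608.01270.

[10] M. Tomlinson, "New automatic equaliser employing modulo arithmetic," *Electron. Lett.*, vol. 7, pp. 138–139, 1971.

[11] G. Gripenberg, S.-O. Londen, and O. Staffans, *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.
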